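# Lifelong Matrix Completion under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong matrix completion, columns arrive one at a time and each must be completed from a few adaptively chosen entries. For exactly low-rank matrices, the cost is governed by the sparsity-number. Under adversarial noise, the known guarantee needs incoherence, grows with the ambient dimension, and scales as the square root of the noise level. We determine what a single pass can achieve. For **every** $m\times n$ matrix, $Q\ge\widetilde O((m+n)r)$ observations give squared error within a factor $1+\gamma$ of the best rank-$r$ error, up to a negligible additive term, outside a set of $\widetilde O(rmn/Q)$ entries. The size of this set is optimal up to logarithms. A stable version of the sparsity-number, with stability $\kappa$, removes the exceptional set. The optimal noise amplification is then $1/\kappa$ in Frobenius norm, including the constant, and $\widetilde\Theta(\sqrt r/\kappa)$ in the worst column. All algorithms run in polynomial time.

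## 1 Introduction

Matrix completion was first studied under passive sampling. It is now known that $O(\mu nr\log n)$ random entries recover an $n\times n$ rank-$r$ matrix whose row and column spaces have coherence $\mu$ [1]. Kelner et al. [2] complete 99% of the rows and columns without such assumptions. When both spaces are regular, they complete the whole matrix and amplify adversarial noise by about $r^{1.5}$.

Adaptive sampling removes the assumption on the row space. Krishnamurthy and Singh [3] approximate matrices with incoherent columns in two passes, with an additive error proportional to $\|M\|_F$. Wang and Singh [4] obtain relative error in several passes when the column space is incoherent. Relative error from few entries is also possible for positive semidefinite matrices [5]. For a general matrix it is impossible, because one large entry can be hidden anywhere.

Balcan and Zhang [6] studied the lifelong setting with noise of norm $\varepsilon$ in each column. They obtained error of order $(m/d)\sqrt{r\varepsilon}$ from $d$ entries per column. Later, Ramazanli [7] showed that in the noiseless case coherence can be replaced by the sparsity-number of [8]. His proof counts, across all columns together, the observations that could have exposed a wrong prediction. This leaves open whether a single pass can have error proportional to the noise, and what it can achieve without any assumption.

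In this paper we answer both questions by extending that counting argument to residuals that are never zero. Theorem 3 treats arbitrary matrices. Theorems 4 and 5 bound the error on all entries using a stable sparsity-number. Theorem 6 gives matching lower bounds, valid for any number of passes. We do not optimize logarithms or powers of $\gamma$ and $\kappa$ in the observation counts, and the completed matrix may have rank larger than $r$.

The setting models measurements that cannot be revisited, such as readings of a sensor network or assays of a perishable sample. Such data are only approximately low rank, and their coherence cannot be checked without measuring everything.

## 2 Preliminaries

The matrix $M\in\mathbb R^{m\times n}$ is fixed in advance and has columns $y_1,\dots,y_n$. A *single-phase* algorithm observes entries of the current column only, and outputs $\widehat M_{:t}$ before the next column arrives. For $1\le r\le m$, let
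$$\mathrm{OPT}=\min_{\operatorname{rank}L\le r}\|M-L\|_F^2 .$$
We write $P_C$ for the orthogonal projection onto $C$. For the subspace $\mathbb U$ under discussion, $P=P_{\mathbb U}$ and $P_\perp=I-P$. The notation $\widetilde O$ hides logarithms of the parameters, including the signal-to-noise ratio. Arithmetic is exact, and $\gamma,\delta\in(0,1)$.

**Definition 1.** An $r$-dimensional subspace $\mathbb U\subseteq\mathbb R^m$ has coherence $\mu=\frac mr\max_i\|Pe_i\|^2$ and nonsparsity-number $\psi(\mathbb U)=\min\{\|u\|_0:0\ne u\in\mathbb U\}$.

**Definition 2.** For $0<\kappa<1$, the *stable nonsparsity-number* is
$$\psi_\kappa(\mathbb U)=\min\{\|s\|_0:\ \|P_\perp s\|<\kappa\|s\|\}.$$

Since angles between subspaces are symmetric, $\psi_\kappa(\mathbb U)\ge\psi$ holds exactly when every $u\in\mathbb U$ retains norm at least $\kappa\|u\|$ after fewer than $\psi$ coordinates are deleted. This is the spread condition of [9], also used in [2].

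For small enough $\kappa$ we have $\psi_\kappa(\mathbb U)=\psi(\mathbb U)$. Moreover, $\|Ps\|^2\le\|s\|_0\frac{\mu r}{m}\|s\|^2$ gives
$$\psi_\kappa(\mathbb U)\ge(1-\kappa^2)\frac{m}{\mu r}.\tag{1}$$
There is no converse. For $m\ge4$, the line through $e_1+\mathbf 1/\sqrt m$ has $\mu\ge m/2$ and $\psi_{1/2}\ge m/4$.

### 2.1 Single Phase Exact Completion

The algorithm EREI of [7] keeps a basis of fully observed columns and a set of pivot rows. The pivot rows determine a prediction for the new column, and fresh random entries test it. A failed test adds the column to the basis.

An observation is *active* if the prediction for its column is wrong. Each active observation reveals a new direction with probability at least $\psi(\mathbb U)/m$, and there are only $r$ directions. Hence the whole run contains few active observations. The adaptive rank tester of [10] rests on a related count.

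### 2.2 Single Phase Noisy Completion

Suppose that the columns have unit norm and lie within $\varepsilon$ of an $r$-dimensional subspace of coherence $\mu$. Balcan and Zhang [6] fully observe at most $r$ columns, and observe $d\gtrsim(\mu r+mr\varepsilon)\log^2(n/\delta)$ entries of each other column. Their error in each column is $O((m/d)\sqrt{r\varepsilon})$. We use this result only for comparison.

### 2.3 Fitting and Counting Columns

We need two variants of known tools. The first combines pivot selection [11] with the randomized Kaczmarz method [12].

**Lemma 1.** *Let $C\subseteq\mathbb R^m$ be a known $k$-dimensional subspace and let $0<\eta\le1$. A polynomial-time procedure $\mathrm{Fit}(y,C,\eta)$ observes $O(\frac k\eta\log\frac{2m}\eta)$ entries of $y$ and returns $\phi\in C$ such that, with $\rho=y-P_Cy$,*
$$\mathbb E\|\phi-P_Cy\|^2\le\eta\|\rho\|^2,\qquad \mathbb E\|y-\phi\|^2\le(1+\eta)\|\rho\|^2 .$$

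*Proof.* If $k=0$, return $0$. Otherwise let $X$ be an orthonormal basis matrix for $C$, with rows $x_i$. Greedy selection gives $k$ rows $R$ with $|\det X_R|\ge m^{-k/2}$. Exchange one row at a time while this more than doubles $|\det X_R|\le1$. This stops after $O(k\log m)$ exchanges. By Cramer's rule, all entries of $XX_R^{-1}$ then have magnitude at most 2, so $\|X_R^{-1}\|\le2m$.

Start from $c=X_R^{-1}y_R$. The error $v=c-X^\top y$ has norm at most $2m\|\rho\|$. Put $\beta=\eta/2$. Repeatedly draw $i$ with probability $\|x_i\|^2/k$ and add $\beta x_i(y_i-x_i^\top c)/\|x_i\|^2$ to $c$. Since $X^\top\rho=0$, one step gives
$$\mathbb E\|v'\|^2\le\|v\|^2-\frac{2\beta}k\|v\|^2+\frac{\beta^2}k\big(\|v\|^2+\|\rho\|^2\big)\le\Big(1-\frac\beta k\Big)\|v\|^2+\frac{\beta^2}k\|\rho\|^2 .$$
After $\lceil\frac k\beta\log\frac{4m^2}\beta\rceil$ steps, $\mathbb E\|v\|^2\le2\beta\|\rho\|^2$. Return $\phi=Xc$. The second claim follows from Pythagoras' theorem. ∎

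The second tool is the determinant potential of online row sampling [13]. Put $D(\lambda)=\log\det(I+MM^\top/\lambda)$. Whenever $\dim\mathbb U\le r$, Fischer's inequality and the AM–GM inequality give
$$D(\lambda)\le\frac{\|P_\perp M\|_F^2}{\lambda}+r\log\Big(1+\frac{\|M\|_F^2}{r\lambda}\Big).\tag{2}$$

**Lemma 2.** *Suppose a process selects column $t$ with probability $q_t$, conditionally on everything before that column. Let $\rho_t$ be the component of $y_t$ orthogonal to the previously selected columns. For every $\lambda>0$,*
$$\mathbb E\prod_{t\text{ selected}}\Big(1+\frac{\|\rho_t\|^2}{\lambda q_t}\Big)\le e^{D(\lambda)},\qquad \mathbb E\sum_t\min\Big(q_t,\frac{\|\rho_t\|^2}\lambda\Big)\le2D(\lambda).$$

*Proof.* Let $w_t=1/q_t$ if $t$ is selected, and $w_t=0$ otherwise. Put $A_t=\lambda I+\sum_{s<t}w_sy_sy_s^\top$. This matrix acts as $\lambda I$ on the orthogonal complement of the selected columns, so $y_t^\top A_t^{-1}y_t\ge\|\rho_t\|^2/\lambda$. By the matrix determinant lemma, the product is at most
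$$\det(A_{n+1}/\lambda)=\sum_{T\subseteq[n]}\lambda^{-|T|}\det(M_{:T}^\top M_{:T})\prod_{t\in T}w_t .$$
Successive conditioning gives $\mathbb E\prod_{t\in T}w_t\le1$, which proves the first claim. For the second, apply Jensen's inequality to the logarithm and use $\log(1+x)\ge\frac12\min(1,x)$. ∎

## 3 Main Results

Under noise every prediction is wrong, so we need to measure how active a column is. Let $z$ be the difference between a column and its prediction.

> **Probe$(z,\theta,d)$:** Observe $d$ independent uniform coordinates of $z$. An observed coordinate $i$ raises an *alarm*, independently, with probability $\min\big(1,\frac{mz_i^2}{d\theta}\big)$.

Write $z=z^\flat+z^\sharp$, where $z^\sharp$ keeps the coordinates with $z_i^2>d\theta/m$. Define the *activity*
$$g(z)=\frac{\|z^\flat\|^2}{\theta}+\frac dm\|z^\sharp\|_0 .$$
Each draw raises an alarm with probability exactly $g(z)/d$. Therefore
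$$1-e^{-g(z)}\le\Pr(\text{alarm})\le g(z)\le\|z\|^2/\theta.\tag{3}$$

For example, take $m=6$, $d=2$, $\theta=12$ and $z=(0,1,0,-1,0,9)$. The two small errors contribute $2/12$ to the activity. The large error contributes $2/6$, and would contribute the same if it were $9000$. Small errors are weighed, while large errors are only counted.

### 3.1 Arbitrary Matrices

Our first algorithm puts this test into EREI. Sampling by residuals against a growing threshold was used for fully observed columns in [14], and the waiting-time argument has a counterpart in online facility location [15]. Here the residual norm is unavailable and cannot in general be estimated.

> **ARAM: Approximate recovery of an arbitrary matrix**
>
> **Input:** $r,d,\gamma,\delta$, a bound $B\ge\|M\|_F$, and a precision $0<\tau\le B$.
>
> **Initialize:** $\eta=\gamma/10$, $\Lambda=\log\frac{4mB^2}{\tau^2\eta\delta}$, $K=4r\Lambda/\eta^2$, $W=\tau^2$, $C=\{0\}$.
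>
> For each column $y$:
> 1. Compute $\phi=\mathrm{Fit}(y,C,\eta)$ and run $\mathrm{Probe}(y-\phi,W/K,d)$.
> 2. If there is no alarm, output $\phi$.
> 3. Otherwise fully observe and output $y$, add it to $C$, and multiply $W$ by $1+1/K$.

The algorithm is not told the noise level.

**Theorem 3.** *For every $M$ with $\|M\|_F\le B$, the following holds with probability at least $1-\delta$. ARAM observes*
$$O\big(mr\Lambda^2/\gamma^2+nr\Lambda^3/\gamma^3+nd\big)$$
*entries, its output has rank $O(r\Lambda^2/\gamma^2)$, and there is a set $\Omega$ of entries such that*
$$\sum_{(i,t)\notin\Omega}(M_{it}-\widehat M_{it})^2\le(1+\gamma)(\mathrm{OPT}+\tau^2),\qquad|\Omega|=O\Big(\frac{mr\Lambda^2}{\gamma^2d}\Big).$$

For fixed $\gamma$ and $d\approx Q/n$, this gives $|\Omega|=\widetilde O(rmn/Q)$. Thus $\widetilde O(nr)$ entries of any $n\times n$ matrix give relative error on all but $\widetilde O(n)$ of its $n^2$ entries. The algorithm does not identify $\Omega$.

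*Proof.* After $j$ alarms, $W$ equals $W_j=\tau^2(1+1/K)^j$ and the probe uses $\theta_j=W_j/K$. Put
$$W^*=\frac{\mathrm{OPT}+\tau^2}{1-3\eta},\qquad\lambda=\frac{W^*}{\eta K},\qquad J=\min\{j:W_j\ge W^*\}.$$
Since $3\eta\le\log(W^*/\tau^2)\le\Lambda$, we have $\Lambda\le J\le3K\Lambda$. Also,
$$\theta_j\le\eta\lambda\quad(j<J),\qquad W^*-\tau^2\le\sum_{j<J}\theta_j\le(1+\eta)W^*.\tag{4}$$

#### Fewer than $J$ alarms

Apply Lemma 2 to the columns that raise alarms. When the threshold is $\theta_j$, Lemma 1 and (3) give $q_t\le(1+\eta)\|\rho_t\|^2/\theta_j$. For $0\le x\le\eta$ we have $\log(1+x)\ge x/(1+\eta)$. Hence, if $J$ alarms occur, the logarithm of the product in Lemma 2 is at least
$$\sum_{j<J}\log\Big(1+\frac{\theta_j}{(1+\eta)\lambda}\Big)\ge\frac{W^*-\tau^2}{(1+\eta)^2\lambda}\ge\frac{\mathrm{OPT}+\eta W^*}{\lambda}=\frac{\mathrm{OPT}}\lambda+4r\Lambda .$$
On the other hand, $B^2/(r\lambda)\le\Lambda e^\Lambda$. So (2), applied to the top singular subspace, gives $D(\lambda)\le\mathrm{OPT}/\lambda+2r\Lambda$. By Markov's inequality, $J$ alarms occur with probability at most $e^{-2r\Lambda}$.

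With fewer than $J$ alarms, the output has rank below $J$, and the number of observations is $O(mJ+nJ\Lambda/\eta+nd)$.

#### Total activity between alarms

Let $G_j$ be the total activity of the columns that pass the probe while exactly $j$ alarms have occurred. Set $G_j=0$ if this stage is never reached.

During the stage, consider the exponential of the accumulated activity, replaced by zero at the alarm. By (3), it is a nonnegative supermartingale starting at 1. The maximal inequality gives $\Pr(G_j>a)\le e^{-a}$, conditionally on the earlier stages. Consequently, for $0\le b\le\frac12$,
$$\mathbb E\big[e^{bG_j}\mid G_0,\dots,G_{j-1}\big]\le\frac1{1-b}\le e^{b+b^2}.$$

Taking $b=\theta_j/\lambda$ and using (4) and Markov's inequality, we obtain
$$\sum_{j<J}\theta_jG_j\le(1+\eta)^2W^*+\eta W^*\le(1+\gamma)(\mathrm{OPT}+\tau^2),$$
except with probability $e^{-\eta W^*/\lambda}=e^{-4r\Lambda}$. Taking $b=\frac12$ gives $\sum_{j<J}G_j\le4J$, except with probability $2^Je^{-2J}\le e^{-\Lambda}$.

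Let $\Omega$ consist of the supports of $z^\sharp$ in the columns that pass. By the definition of activity, the squared error outside $\Omega$ is at most $\sum_j\theta_jG_j$, and $|\Omega|\le\frac md\sum_jG_j$. The three failure probabilities sum to at most $3e^{-\Lambda}\le\delta$. ∎

### 3.2 Frobenius Error with the Stable Sparsity-Number

Without noise, the residual lies in $\mathbb U$, so a sparse residual must vanish. With noise this fails. A spike in one stored column can be copied into many predictions without being probed.

We prevent this by regressing the columns on their fitted values. This second regression ensures that the total error orthogonal to $\mathbb U$ is hardly larger than the noise.

> **SREI: Stable recovery with estimated information**
>
> **Input:** $r,\kappa,\gamma$, an integer $1\le\psi\le m$, and $0<\Delta\le B$.
>
> **Initialize:** $\eta=c\gamma\kappa$ for a small absolute constant $c$, and
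> $$\Lambda=\log\frac{4mB^2}{\eta\Delta^2},\quad\lambda=\frac{\eta\Delta^2}{r\Lambda},\quad\theta=\frac{\eta^2\lambda}2,\quad\nu=\frac\theta m,\quad d=\Big\lceil\frac{m\Lambda}\psi\Big\rceil .$$
> Set $C=\{0\}$, $A=\nu I$ and $F=0$.
>
> For each column $y$:
> 1. Compute $\phi=\mathrm{Fit}(y,C,\eta)$, $h=\phi^\top A^{-1}\phi$ and $p=\min(1,h/\eta)$.
> 2. If $h>\eta$, fully observe $y$ and set $\hat y=y$. Otherwise set $\hat y=FA^{-1}\phi$.
> 3. Run $\mathrm{Probe}(y-\hat y,\theta,d)$. Independently, raise an alarm with probability $\min(1,\|\hat y-\phi\|^2/\theta)$. On either alarm, fully observe $y$ and add it to $C$.
> 4. Call the column *kept* unless there was an alarm and $\|y-\phi\|^2>\theta$. If it is kept, then with probability $p$ fully observe it, add $\phi\phi^\top/p$ to $A$, and add $y\phi^\top/p$ to $F$.
> 5. Output $y$ if it was fully observed, and $\hat y$ otherwise.

**Theorem 4.** *Suppose $\|M\|_F\le B$, and some subspace $\mathbb U$ of dimension at most $r$ satisfies $\psi_\kappa(\mathbb U)\ge\psi$ and $\|P_\perp M\|_F\le\Delta$. Then SREI satisfies*
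$$\mathbb E\|M-\widehat M\|_F^2\le(1+\gamma)\frac{\Delta^2}{\kappa^2},$$
*and its expected number of observations is*
$$O\Big(\frac{(m+n)r\Lambda^2}{\gamma^4\kappa^6}+\frac{mn\Lambda}{\psi}\Big).$$

*Proof.* For each column put
$$z=y-\hat y,\qquad u=y-\phi,\qquad\rho=y-P_Cy,\qquad f=\phi-P_Cy,$$
where $C$ is the subspace at its arrival. Then $u=\rho-f$ and $\rho\perp f$. Let $q$ be the probability of an alarm given the past.

For a sequence of vectors $v$, write $\mathcal E(v)=\mathbb E\sum_{t\text{ kept}}\|v_t\|^2$. Columns that are not kept are fully observed, so the expected squared error is at most $\mathcal E(z)$. By (2),
$$D(\lambda')\le\Delta^2/\lambda'+O(r\Lambda)\qquad\text{for all }\lambda'\ge\theta.\tag{5}$$

#### The second regression

We use a weighted form of the online ridge regression identity [16]. For a fixed projection $\Pi$, consider
$$V=\min_\Theta\Big\{\nu\|\Theta\|_F^2+\sum_{\text{updates in step 4}}\|\Pi y-\Theta\phi\|^2/p\Big\}.$$
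The minimizer is $\Pi FA^{-1}$. Put $e=\Pi(y-FA^{-1}\phi)$. Completing the square shows that a new update increases $V$ by
$$\min_v\Big\{\frac{\|v\|^2}h+\frac{\|e-v\|^2}p\Big\}=\frac{\|e\|^2}{p+h}.$$
A kept column with $0<h\le\eta$ therefore increases $V$ by $\|\Pi z\|^2/(1+\eta)$ in expectation. If $h>\eta$, then $z=0$. If $h=0$, then $\Pi z=\Pi y-\Theta\phi$ for every $\Theta$.

Bounding the final $V$ by the objective at a fixed $\Theta$ gives
$$\mathcal E(\Pi z)\le(1+\eta)\big(\mathcal E(\Pi y-\Theta\phi)+\nu\|\Theta\|_F^2\big).$$
The choices $(\Pi,\Theta)=(P_\perp,0)$ and $(P,P)$ yield
$$\mathcal E(P_\perp z)\le(1+\eta)\Delta^2,\qquad\mathcal E(Pz)\le(1+\eta)\big(\mathcal E(Pu)+\theta\big).\tag{6}$$

#### The error bound $(1+\gamma)\Delta^2/\kappa^2$

Call a column *inactive* if
$$\|z^\sharp\|_0<\psi\qquad\text{and}\qquad\|z^\flat\|^2+\|u-z\|^2\le\eta^2\|u\|^2,$$
and *active* otherwise. This is determined before step 3.

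For an inactive column, $\|z^\sharp\|\ge(1-2\eta)\|u\|$. Definition 2 gives
$$\|P_\perp z\|\ge\kappa\|z^\sharp\|-\|z^\flat\|\ge(\kappa-3\eta)\|u\|.\tag{7}$$
Since $\|P_\perp u\|\ge\|P_\perp z\|-\eta\|u\|$, it follows that
$$\|Pu\|^2\le\|u\|^2-\|P_\perp z\|^2+2\eta\|u\|\|P_\perp z\|\le\big(\kappa^{-2}-1+O(\eta/\kappa^3)\big)\|P_\perp z\|^2.\tag{8}$$

For an active column, condition on the past and on $\phi$, and let $N$ be the probability of no alarm. By (3), $N\le\exp(-g(z)-\|u-z\|^2/\theta)$. Hence $N\le e^{-\Lambda}$ or $N\le e^{-a}$, where $a=2\|u\|^2/\lambda$. We claim that
$$\Pr(\text{kept})\,\|u\|^2\le\lambda(1-N)+e^{-\Lambda}\|u\|^2 .$$

- If $\|u\|^2\le\theta$, then $a\le1$. Either alternative gives $1-N\ge a/2$, which proves the claim.
- If $\|u\|^2>\theta$, then $\Pr(\text{kept})=N$. The first alternative is immediate. The second gives $Na\le N(e^a-1)\le1-N$.

Let $\chi$ indicate that the column is active and kept. Averaging over $\phi$ gives
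$$\mathbb E[\chi\|u\|^2\mid\text{past}]\le\lambda q+2e^{-\Lambda}\|y\|^2.\tag{9}$$
The last terms sum to at most $\eta\Delta^2$ over all columns. Since $\|f\|\le\|u\|$, combining (9) with Lemmas 1 and 2 and with (5) gives
$$\mathbb E\sum\chi\|u\|^2\le\mathbb E\sum\min(\lambda q,2\|\rho\|^2)+\eta\Delta^2\le4\lambda D(\lambda)+\eta\Delta^2=O(\Delta^2),\tag{10}$$
$$\mathbb E\sum\chi\|f\|^2\le\mathbb E\sum\min(\lambda q,\eta\|\rho\|^2)+\eta\Delta^2\le2\lambda D(\lambda/\eta)+\eta\Delta^2=O(\eta\Delta^2).$$

Next we use that there are only $r$ directions to discover. Put $\alpha=\|P\rho\|^2/\|\rho\|^2$, with $\alpha=0$ if $\rho=0$. The nonzero residuals $\rho$ of the columns that raise alarms are mutually orthogonal. Their values of $\alpha$ therefore sum to at most $\operatorname{tr}P\le r$, so $\mathbb E\sum\alpha q\le r$. Since $\|P\rho\|^2\le\alpha\|u\|^2$, (9) gives
$$\mathbb E\sum\chi\|P\rho\|^2\le\lambda r+\eta\Delta^2=O(\eta\Delta^2).$$
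As $Pu=P\rho-Pf$, the active columns contribute $O(\eta\Delta^2)$ to $\mathcal E(Pu)$. Together with (6) and (8), this yields
$$\mathcal E(z)=\mathcal E(P_\perp z)+\mathcal E(Pz)\le\big(\kappa^{-2}+O(\eta/\kappa^3)\big)\Delta^2 .$$
For small enough $c$, this is the claimed error bound.

#### The number of observations

By (6), (7) and (10), $\mathcal E(u)=O(\Delta^2/\kappa^2)$. A column with $\|u\|^2\le\theta$ is always kept, and it raises an alarm with probability at most $(\|z\|^2+\|u-z\|^2)/\theta$. Such columns raise $O(\Delta^2/(\kappa^2\theta))$ alarms in expectation.

Given the past, an alarm with $\|u\|^2>\theta$ has probability at most $\min(q,2\|\rho\|^2/\theta)$. By Lemma 2, the expected number of these is at most $4D(\theta)$. So the total number $k$ of alarms satisfies
$$\mathbb Ek=O\big(r\Lambda/(\eta^3\kappa^2)\big).$$

Each update in step 4 multiplies $\det A$ by $1+h/p\ge1+\eta$. At the end, $A-\nu I$ has rank at most $k$ and expected trace at most $\sum\mathbb E\|\phi\|^2\le2B^2$. Apply $\log(1+x)\le\log b+x/b$, with $b=2B^2/\nu$, to the nonzero eigenvalues of $A/\nu-I$. This gives
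$$\mathbb E\log\det(A/\nu)\le O(\Lambda)\,\mathbb Ek+1.$$
Hence the expected number of updates is $O(r\Lambda^2/(\eta^4\kappa^2))$.

Every fully observed column causes an alarm or an update. Each column also costs $O(\Lambda\,\mathbb Ek/\eta)$ expected observations for Fit and $d$ for Probe. Summing these costs completes the proof. ∎

### 3.3 Error in Every Column

We now turn to the criterion of Balcan and Zhang. The next algorithm accepts a prediction only if its coefficients are small, as in the online coresets of [17].

> **CREI: Columnwise recovery with estimated information**
>
> **Input:** $\psi,\varepsilon,\delta$.
>
> **Initialize:** $\theta=10\varepsilon^2$, $T=\lceil\log_2(2n/\delta)\rceil$, $d=\lceil3mT/\psi\rceil$, and an empty matrix $Y$.
>
> For each column $y$, make up to $T$ independent trials:
> 1. Apply Fit, with $\eta=1$, to $\binom y0$ and the column span of $\binom{Y}{\sqrt\theta I}$. Let $a$ be the coefficient vector of the result.
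> 2. If $\|a\|\le1$ and $\mathrm{Probe}(y-Ya,\theta,d)$ raises no alarm, output $Ya$ and move to the next column.
>
> If all trials fail, fully observe and output $y$, and append it to $Y$.

**Theorem 5.** *Let $\dim\mathbb U\le r$, $\psi_\kappa(\mathbb U)\ge\psi$ and $0<\varepsilon\le\frac12$. Suppose $\|y_t\|\le1$ and $\|P_\perp y_t\|\le\varepsilon$ for all $t$. With probability at least $1-\delta$, CREI observes $\widetilde O((m+n)r+mn/\psi)$ entries and*
$$\max_t\|y_t-\widehat M_{:t}\|=O\Big(\frac\varepsilon\kappa\sqrt{r\log\frac1\varepsilon+\log\frac n\delta}\Big).$$

*Proof.* Put $\ell=y^\top(\theta I+YY^\top)^{-1}y$. The optimal squared residual in step 1 is
$$\min_a\big\{\|y-Ya\|^2+\theta\|a\|^2\big\}=\theta\ell .$$
By Markov's inequality, (3) and Lemma 1, a trial fails with probability at most $\mathbb E[\|a\|^2+\|y-Ya\|^2/\theta]\le2\ell$. So, except with probability $n2^{-T}\le\delta/2$, every appended column has $\ell>1/4$.

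If $k$ columns are appended, then (2), applied to $Y$, gives
$$k\log\tfrac54\le\log\det(I+YY^\top/\theta)\le\frac k{10}+r\log\Big(1+\frac{k}{10r\varepsilon^2}\Big).$$
Thus $k=O(r\log(1/\varepsilon))$. The number of observations is $O\big(mk+nT(k\log(m+n)+d)\big)$.

By (3), except with probability $nTe^{-2T}\le\delta/2$, every accepted residual $z=y-Ya$ has $g(z)\le2T$. Then $\|z^\sharp\|_0<\psi$ and $\|z^\flat\|^2\le20T\varepsilon^2$. Also $\|P_\perp z\|\le\varepsilon(1+\|a\|_1)\le\varepsilon(1+\sqrt k)$. Definition 2 now gives
$$\|z\|\le\|z^\flat\|+\frac{\|P_\perp z\|+\|z^\flat\|}{\kappa}=O\Big(\frac\varepsilon\kappa\sqrt{k+T}\Big).\qquad∎$$

### 3.4 Lower Bounds

Parts (a), (b) and (d) below match the errors in Theorems 3, 4 and 5. Part (c) shows that the term $mn/\psi$ is needed. The term $(m+n)r$ is the order of the number of degrees of freedom. The nearly orthogonal vectors in part (d) are borrowed from lower bounds for misspecified linear models [18].

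**Theorem 6.** *Consider any algorithm, with any number of passes, that observes at most $Q$ entries in expectation.*

*(a) If $\max(n,r)\le Q\le mn/8$, there is a matrix of rank at most $r$, with entries in $\{0,\pm1\}$, on which the following has probability at least $1/5$: at least $rmn/(96Q)$ entries have error at least 1.*

*(b) If $2\le\psi\le(1-\kappa^2)m$, some instance of Theorem 4 with $r=1$ has*
$$\mathbb E\|M-\widehat M\|_F^2\ge\Big(1-\frac Q{mn}\Big)\Big(1-\frac\psi m\Big)\frac{\Delta^2}{\kappa^2}.$$

*(c) If $\psi\le(1-\kappa^2)m$ and $Q\le(1-\kappa^2)mn/(8\psi)$, some noiseless rank-one instance of Theorem 4 has expected squared error at least $B^2/2$.*

*(d) Let $r,n\ge2$, $\kappa\le\frac14$, $1\le\psi\le m/(4r)$ and $b=\frac\varepsilon2\sqrt{(r-1)/\log n}$. If $b\le2\kappa$, then on some instance of Theorem 5 a column has error at least $b/(8\kappa)$ with probability at least $\frac12(1-\frac Q{mn})$. If $b\le\frac14\sqrt{r/m}$, the same holds with error $b$ for a subspace of coherence at most 32.*

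*Proof.* In each part we modify a base matrix, with a random sign, at one of $N$ disjoint locations chosen uniformly. The run on the base matrix misses that location with probability at least $1-Q/N$. With the same coins, the output is then identical for both signs. Averaging gives a fixed hard instance.

**(a)** Let $\ell=\lfloor mn/(8Q)\rfloor$. The matrix contains $n\lfloor m/\ell\rfloor\ge4Q$ disjoint column segments of length $\ell$. Choose $r$ distinct segments at random, fill each with its own random sign, and put zeros elsewhere.

Given the other segments, each chosen segment is uniform among at least $3Q$ locations, so it is missed with probability at least $2/3$. In expectation, at least a third of the $r\ell$ nonzero entries therefore have error at least 1. Hence at least $r\ell/6\ge rmn/(96Q)$ of them do so with probability at least $1/5$.

**(b)** Put $\sigma^2=\kappa^2\frac{m-1}{m-\psi+1}$ and $M=\pm\frac\Delta\sigma e_ie_t^\top$, for a random entry $(i,t)$. Let $\mathbb U$ be spanned by the unit vector whose $i$th coordinate is $\sqrt{1-\sigma^2}$ and whose other coordinates are $\sigma/\sqrt{m-1}$.

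Coordinate $i$ is the largest, and deleting the $\psi-1$ largest coordinates leaves norm exactly $\kappa$. Thus $\psi_\kappa(\mathbb U)\ge\psi$ and $\|P_\perp M\|_F=\Delta$. When the entry is missed, the mean squared error over the two signs is at least $\Delta^2/\sigma^2$.

**(c)** Fill one random segment of length $\ell=\lceil\psi/(1-\kappa^2)\rceil$ with $\pm B/\sqrt\ell$. Its span has $\psi_\kappa\ge\psi$, and there are $n\lfloor m/\ell\rfloor\ge2Q$ locations.

**(d)** By Hoeffding's inequality for random sign vectors, there are unit vectors $w_1,\dots,w_n\in\mathbb R^{r-1}$ with
$$|w_s^\top w_t|\le2\sqrt{\log n/(r-1)}=\varepsilon/b\qquad(s\ne t).$$
Let $[h_0,H]$ consist of the normalized indicators of $r$ disjoint blocks of $\lfloor m/r\rfloor$ rows. For every $v$ in their span, any $\psi$ coordinates carry at most half of $\|v\|^2$.

The base matrix has columns $\frac12Hw_t$. Add $a=\pm b/(8\kappa)$ to a random entry $(i,s)$. All columns still have norm at most 1. Let $\mathbb U$ be spanned by $bh_0+ae_i$ and the columns of $H-2bh_0w_s^\top$. Column $s$ lies in $\mathbb U$. Every other column is within $b|w_s^\top w_t|\le\varepsilon$ of $\mathbb U$.

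It remains to check that $\psi_\kappa(\mathbb U)\ge\psi$. Every $x\in\mathbb U$ has the form
$$x=v+\beta ae_i,\qquad v=Hc+b(\beta-2w_s^\top c)h_0 .$$
Since $b\le\frac12$, we have $b|\beta|\le2\|v\|$. Hence $\|x\|\le(1+\frac1{4\kappa})\|v\|\le\|v\|/(2\kappa)$. After deleting fewer than $\psi$ coordinates and also coordinate $i$, the vector $x$ retains norm at least $\|v\|/2\ge\kappa\|x\|$, as required.

For the last claim, add $\pm b$ to the entry instead, and let $\mathbb U$ be the column span of $H\pm2be_iw_s^\top$. The columns are again within $\varepsilon$ of $\mathbb U$. This spanning matrix has row norms at most $2\sqrt{r/m}$ and smallest singular value at least $\frac12$. Its coherence is therefore at most $16r/(r-1)\le32$. ∎

Finally, we state what the results give when only coherence is known.

**Corollary 7.** *Let $M=L+E$, where $L$ has rank $r$ and column space coherence $\mu$. The row space of $L$ and the noise $E$ are otherwise arbitrary.*

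1. *Given $\Delta\ge\|E\|_F$, a single-phase algorithm attains $\mathbb E\|M-\widehat M\|_F^2\le(1+\gamma)\Delta^2$ with $\widetilde O((m+n)r/\gamma^4+n\mu r/\gamma)$ expected observations.*
2. *If the columns of $M$ have norm at most 1 and those of $E$ have norm at most a given $\varepsilon\le\frac12$, then with probability at least $1-\delta$ a single-phase algorithm recovers every column of $L$ to error $\widetilde O(\sqrt r\,\varepsilon)$ from $\widetilde O(mr+n\mu r)$ observations. For small $\varepsilon$ and $\mu\ge32$, no algorithm observing $o(mn)$ entries improves this error by more than logarithmic factors.*

*Proof.* For the first claim, use (1) in Theorem 4 with $\kappa^{-2}=1+\gamma/3$ and accuracy $\gamma/3$. For the second, use (1) in Theorem 5 with $\kappa=\frac12$, and add $\varepsilon$ to pass from $M$ to $L$. Optimality follows from Theorem 6(d), where the affected column is noiseless. ∎
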